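# Universal gradient methods below Lipschitz continuity

Claude

*Autonomous unpublished manuscript*

**Abstract** Universal gradient methods cover the Hölder scale from smooth functions down to Lipschitz continuous ones. We ask what happens further down, when a convex function is only Hölder continuous on its feasible set, with exponent $\alpha<1$. Over centrally symmetric sets in Euclidean space, the worst-case black-box complexity is of order $\epsilon^{-2(2-\alpha)/\alpha}$, and we find its exact dependence on the asymmetry of the set. Without symmetry there is no dimension-free bound: even a fixed accuracy can require a number of oracle calls growing as a power of the dimension. The simplex and the set of density matrices are exceptions. For them, a multiplicative method needs $O(\epsilon^{-\max\{2,1/\alpha\}}\ln n)$ calls when $\alpha\ne\frac12$, and this is optimal. Neither of our methods uses the Hölder parameters.

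**Keywords** Convex optimization · Universal methods · Non-Lipschitz functions · Lower complexity bounds · Multiplicative updates

**Mathematics Subject Classification** 90C25 · 90C60 · 68Q25

## 1 Introduction

**Motivation** The universal methods of Nesterov [16] minimize a convex function over a convex set $Q$ by means of the inequality

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac{M_\nu}{1+\nu}\|y-x\|^{1+\nu},\qquad x,y\in Q. \tag{1.1}$$

Without knowing $\nu\in[0,1]$, the primal method needs $O(\epsilon^{-2/(1+\nu)})$ iterations, and the fast method needs $O(\epsilon^{-2/(1+3\nu)})$. The scale stops at $\nu=0$, with the Lipschitz continuous functions.

However, the Hölder scale has a natural continuation. For $\nu\in(-1,0)$ it consists of the functions satisfying

$$|f(x)-f(y)|\le H_\alpha\|x-y\|^\alpha,\qquad x,y\in Q,\qquad \alpha=1+\nu. \tag{1.2}$$

Power utilities, Hellinger affinities and the trace functionals behind Rényi divergences are of this type. Their gradients blow up at the boundary of $Q$, and (1.1) fails for every $\nu$, as the function $-\sqrt x$ on $[0,1]$ shows. What is the complexity of the class (1.2), and can a universal method attain it?

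A natural guess is $\epsilon^{-2/\alpha}$. This is the formal continuation of the rate of the primal method. It is also the cost of minimizing a Lipschitz envelope that approximates $f$ within $\epsilon$. But the oracle does not supply subgradients of this envelope, and we will see that the guess can fail in both directions.

The existing theory of non-Lipschitz minimization does not answer the question. The guarantees for the normalized subgradient method [9, 15] involve the growth of $f$ in a whole ball around the solution, where our functions may have no finite convex extension. Other bounds depend on the radius of a ball contained in the domain [14, 18], or need a prox-function designed for the given objective [13]. Entropic mirror descent converges under weak assumptions [11, 19], but these results give no rate. The closest results concern multiplicative updates [5, 7, 12, 17]. These tolerate unbounded gradients for logarithmic losses and for certain logarithmically homogeneous objectives [6, 20]. Their analysis uses this special structure.

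In this paper we show that the answer depends on the shape of $Q$. Let $R$ be its radius, $\sigma\in(0,1]$ its coefficient of symmetry, and $\kappa=H_\alpha R^\alpha/\epsilon$. In Euclidean spaces of large dimension, the worst-case complexity is

$$\Phi_\alpha(\kappa,\sigma)\stackrel{\rm def}{=}\left(\frac{\kappa^{2-\alpha}}{\sigma^{1-\alpha}}\right)^{2/\alpha}, \tag{1.3}$$

up to a factor depending only on $\alpha$. Thus, for $\nu<0$ the exponent $\frac2{1+3\nu}$ is replaced by $\frac{2(1-\nu)}{1+\nu}$, and a new geometric parameter appears.

The simplex in $\mathbb R^n$ has $\sigma=\frac1{n-1}$, and all methods of [16] with the entropy prox-function can need $n^{1-\alpha}$ calls on it. Nevertheless, we prove that its complexity in the $\ell_1$-norm is

$$\Theta\left((H_\alpha/\epsilon)^{\max\{2,1/\alpha\}}\ln n\right),\qquad \alpha\neq\tfrac12 . \tag{1.4}$$

The same holds for density matrices. In particular, for $\alpha>\frac12$ these problems are no harder than Lipschitz ones. At $\alpha=\frac12$ our upper and lower bounds differ by the factor $\ln^2(H_\alpha/\epsilon)$.

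**Contents** In Sect. 2 we attain (1.3) by running the universal primal method on a contracted problem. Sect. 3 gives the matching lower bound. In Sect. 4 we present the multiplicative method. In Sect. 5 we study three families of hard problems on the simplex. They prove the lower bound in (1.4) and show the limits of the entropy setup and of stopping criteria.

**Notation** We consider the problem $f^*=\min_{x\in Q}f(x)$, where $Q$ is a compact convex set in a finite-dimensional normed space. The function $f$ is convex, continuous, and defined only on $Q$. We denote by $H_\alpha=H_\alpha(f)$, $\alpha\in(0,1]$, the best constant in (1.2).

At a test point $x\in Q$, the oracle returns $f(x)$ and some subgradient $\nabla f(x)$. Our methods call it only in the relative interior of $Q$. The lower bounds concern deterministic methods that know $Q$, with the output counted as a test point. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on $\alpha$. We write $[m]=\{1,\dots,m\}$ and denote by $\Delta_n$ the standard simplex in $\mathbb R^n$.

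## 2 Universal primal gradient method with contraction

Let $d$ be a continuously differentiable prox-function, strongly convex on $Q$ with parameter one. Its Bregman distance is

$$\xi(x,y)=d(y)-d(x)-\langle\nabla d(x),y-x\rangle\ge\tfrac12\|y-x\|^2 .$$

**Assumption 1** We know a point $x_0\in Q$ and a number $R$ such that $\xi(x_0,x)\le\frac12R^2$ on $Q$. For some $\sigma\in(0,1]$, possibly unknown,

$$x_0-\sigma(Q-x_0)\subseteq Q. \tag{2.1}$$

The center of a symmetric set has $\sigma=1$. The centroid of any $n$-dimensional convex body satisfies (2.1) with $\sigma=\frac1n$ (see [3]).

Contracting the feasible set is a familiar way to control gradients (e.g. [8]). For $\tau\in(0,\frac12]$ and $x\in Q$, put $\hat x=\tau x_0+(1-\tau)x$ and $f_\tau(x)=f(\hat x)$. By (2.1), the points $x_0$ and $\hat x$ lie in the relative interior of $Q$. We take $\nabla f_\tau(x)=(1-\tau)\nabla f(\hat x)$. Convexity gives

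$$\min_Q f_\tau\le f^*+\tau\,(f(x_0)-f^*). \tag{2.2}$$

The contracted function satisfies (1.1) with a negative $\nu$.

**Lemma 1** *Let $C_\tau=2H_\alpha\left(\frac{2}{\sigma\tau}\right)^{1-\alpha}$. Then*

$$f_\tau(y)\le f_\tau(x)+\langle\nabla f_\tau(x),y-x\rangle+C_\tau\|y-x\|^\alpha,\qquad x,y\in Q. \tag{2.3}$$

*Proof* Assume $x_0=0$ and put $\theta=\frac12\sigma\tau$. Consider the point

$$z=\hat x+\theta(\hat x-\hat y)=(1-\tau)(1+\theta)\,x+(1-\tau)\tfrac\theta\sigma\,(-\sigma y).$$

The two coefficients sum to at most $(1-\tau)(1+\tau)\le1$. Since $0$, $x$ and $-\sigma y$ belong to $Q$, so does $z$. Hence

$$\theta\langle\nabla f_\tau(x),x-y\rangle=\langle\nabla f(\hat x),z-\hat x\rangle\le f(z)-f(\hat x)\le H_\alpha\theta^\alpha\|x-y\|^\alpha .$$

Divide by $\theta$ and add the inequality $f_\tau(y)-f_\tau(x)\le H_\alpha\|x-y\|^\alpha$. □

The procedure PGM below is method (2.17) of [16], applied to $f_\tau$. Its first run serves only to choose $\tau$.

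> **Universal Primal Gradient Method with Contraction** (2.4)
>
> **Initialization.** Choose $\epsilon>0$. Set $\delta=\epsilon/2$ and $L_0=\delta/R^2$.
>
> **Procedure PGM($\tau$). For $k\ge0$ do:**
>
> 1. Find the smallest $i_k\ge0$ such that, with $M_k=2^{i_k}L_k$, the point $x_{k+1}=\arg\min_{y\in Q}\{\langle\nabla f_\tau(x_k),y\rangle+M_k\xi(x_k,y)\}$ satisfies
> $$f_\tau(x_{k+1})\le f_\tau(x_k)+\langle\nabla f_\tau(x_k),x_{k+1}-x_k\rangle+\tfrac{M_k}2\|x_{k+1}-x_k\|^2+\tfrac\delta2 .$$
> 2. Set $L_{k+1}=M_k/2$. If $\sum_{j=0}^k1/M_j\ge R^2/\delta$, return the best of $\hat x_1,\dots,\hat x_{k+1}$.
>
> **Main scheme.** Compute $u=\mathrm{PGM}(\frac12)$ and $V=2(f(x_0)-f(u))+\epsilon$. Output $\bar x=\mathrm{PGM}(\tau)$ with $\tau=\frac{\epsilon}{2\max\{V,\epsilon\}}$.

**Theorem 1** *Let $\alpha\in(0,1]$ and $1\le\kappa=H_\alpha R^\alpha/\epsilon<\infty$. Then method (2.4) stops after at most $16\,\Phi_\alpha(12\kappa,\sigma)$ oracle calls, and $f(\bar x)-f^*\le\epsilon$.*

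*Proof* Consider one run of PGM. For every $y\in Q$, the optimality condition for $x_{k+1}$ reads

$$\langle\nabla f_\tau(x_k),x_{k+1}-y\rangle\le M_k[\xi(x_k,y)-\xi(x_{k+1},y)-\xi(x_k,x_{k+1})].$$

Together with the test in Step 1 and convexity, it gives

$$\tfrac1{M_k}\left[f_\tau(x_{k+1})-f_\tau(y)-\tfrac\delta2\right]\le\xi(x_k,y)-\xi(x_{k+1},y).$$

Summing over $k$, we see that the returned value is at most $\min_Qf_\tau+\delta$.

By (2.2), the first run gives $f(u)\le\frac12(f(x_0)+f^*+\epsilon)$, that is, $V\ge f(x_0)-f^*$. Applying (2.2) to the second run, we get $f(\bar x)\le f^*+\epsilon$. Moreover, $V\le2H_\alpha R^\alpha+\epsilon\le3\kappa\epsilon$. So $\tau\ge\frac1{6\kappa}$ in both runs.

Let us count the calls. Put $\Gamma=(2C_\tau R^\alpha/\delta)^{2/\alpha}\ge1$. For all $r\ge0$,

$$C_\tau r^\alpha=\tfrac\delta2\left(\Gamma r^2/R^2\right)^{\alpha/2}\le\tfrac\delta2+\tfrac12\Gamma L_0r^2 .$$

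By Lemma 1, every trial constant not smaller than $\Gamma L_0$ passes the test. Hence, by induction, $L_k\le\Gamma L_0$ and $M_k\le2\Gamma L_0$. The run therefore has $K\le\lceil2\Gamma\rceil\le 3\Gamma$ iterations, and its number of calls is

$$1+\sum_{k<K}(i_k+1)=1+2K+\log_2(L_K/L_0)\le8\Gamma .$$

Finally, $\Gamma\le\left(8\kappa(12\kappa/\sigma)^{1-\alpha}\right)^{2/\alpha}\le\Phi_\alpha(12\kappa,\sigma)$. □

This bound exceeds the guess $\kappa^{2/\alpha}$ by the factor $(\kappa/\sigma)^{2(1-\alpha)/\alpha}$. We show next that no method can avoid this factor.

## 3 Lower complexity bound

**Theorem 2** *Let $\alpha,\sigma\in(0,1]$, $H,R,\epsilon>0$ and $\kappa=HR^\alpha/\epsilon\ge70$. Put $N=\lfloor\Phi_\alpha(\kappa/35,\sigma)\rfloor$. There is a polytope $Q$ in the Euclidean ball of radius $R$ centered at the origin, with $-\sigma Q\subseteq Q$, that has the following property. For every method there are a convex function $f$ with $H_\alpha(f)\le H$ and an oracle for it such that*

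$$f(x_k)-f^*>\epsilon,\qquad k=1,\dots,N,$$

*where $x_k$ are the test points. The dimension of $Q$ is $O\left(N(\kappa/\sigma)^2\ln(\kappa/\sigma)\right)$.*

The hard function is uniformly close to a Lipschitz function whose gradient would identify the solution. We cover this gradient by a thin layer of steep affine pieces, each revealing only one letter of a hidden word.

Put $a=35/\kappa\le\frac12$, $\theta=\sigma a$, $q=\lceil1/\theta\rceil$ and $m=\lceil4N\theta^{-2}\ln q\rceil$. The definition of $N$ gives

$$a\,\theta^{1-\alpha}N^{\alpha/2}\le1. \tag{3.1}$$

To each word $w\in[q]^N$ assign a unit vector $v_w\in\mathbb R^m$ so that $|\langle v_w,v_{w'}\rangle|\le\theta$ for $w\ne w'$. Such vectors exist. Indeed, for independent normalized random sign vectors, Hoeffding's inequality shows that a given pair fails with probability at most $2e^{-m\theta^2/2}\le2q^{-2N}$, and there are fewer than $\frac12q^{2N}$ pairs.

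We work with points $x=(t,y,z)\in\mathbb R\times\mathbb R^{N\times q}\times\mathbb R^m$ and the Euclidean norm

$$\|x\|^2=t^2+\tfrac1N\sum_{i,j}\left(y^{(i,j)}\right)^2+\|z\|_2^2 .$$

Let $y_w$ have ones in the positions $(i,w_i)$ and zeros elsewhere. Define

$$p_w=(1,y_w,v_w),\qquad P=\operatorname{conv}\{p_w:\ w\in[q]^N\},\qquad Q=\operatorname{conv}(P\cup(-\sigma P)).$$

Then $-\sigma Q\subseteq Q$, and $\|x\|\le\sqrt3$ on $Q$. Finally, set

$$g(x)=1-t-a,\qquad h_w(x)=-a\langle v_w,z\rangle,\qquad \ell_{ij}(x)=-a\,y^{(i,j)},$$

$$f_w(x)=\max\left\{g(x),\ \max_{i\in[N]}\ell_{i,w_i}(x),\ h_w(x)-3a\theta\right\}.$$

**Lemma 2** *For every word $w$ we have $H_\alpha(f_w)\le10$ and*

$$h_w(x)-3a\theta\le\max\{g(x),-a\theta\},\qquad x\in Q. \tag{3.2}$$

*Proof* We prove (3.2) together with the inequalities

$$\ell_{i,w_i}(x)\le\max\{g(x),\,h_w(x)+3a\theta\},\qquad x\in Q,\ i\in[N]. \tag{3.3}$$

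Write $x=(1-s)p-s\sigma p'$ with $p,p'\in P$ and $s\in[0,1]$. Then $g(x)=s+s\sigma-a$. At the vertices of $P$, the linear functions $y^{(i,w_i)}$, $\langle v_w,z\rangle$ and $y^{(i,w_i)}-\langle v_w,z\rangle$ take values in $[0,1]$, $[-\theta,1]$ and $[-\theta,2]$, respectively. Hence, at $x$,

$$y^{(i,w_i)}\ge-s\sigma,\qquad \langle v_w,z\rangle\ge-\theta-s\sigma,\qquad y^{(i,w_i)}-\langle v_w,z\rangle\ge-\theta-2s\sigma .$$

If $s\ge a$, then $g(x)\ge s\sigma$, and the first two inequalities give (3.3) and (3.2). If $s<a$, then $s\sigma<\theta$, and the last two give (3.2) and (3.3).

By (3.3), on $Q$ the function $f_w$ differs by at most $3a\theta$ from the 1-Lipschitz function $\max\{g,h_w\}$. It is also Lipschitz with constant $\max\{1,a\sqrt N\}$. Thus, for $x,x'\in Q$ and $r=\|x-x'\|<4$,

$$|f_w(x)-f_w(x')|\le r+\min\{a\sqrt N r,\,6a\theta\}\le4r^\alpha+(a\sqrt Nr)^\alpha(6a\theta)^{1-\alpha}\overset{(3.1)}{\le}10\,r^\alpha .\qquad\Box$$

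*Proof of Theorem 2* We fix one letter of $w$ per call. Given $x_k=(t_k,y_k,z_k)$, $k\le N$, consider the rows of $y_k$ whose letters are not yet fixed. Let $(i_k,j_k)$ be the position of the smallest entry in these rows, and set $w_{i_k}=j_k$. Return the value at $x_k$ of

$$F_k=\max\{g,\ell_{i_1j_1},\dots,\ell_{i_kj_k}\}$$

and the gradient of its first active piece. After $N$ calls the word $w$ is complete.

Each row of $y_k$ sums to $t_k\le1$. So its smallest entry is at most $1/q\le\theta$, and $F_k(x_k)\ge-a\theta$. By (3.2), $h_w(x_k)-3a\theta\le F_k(x_k)$. By the choice of $(i_k,j_k)$, the pieces selected later do not exceed $\ell_{i_kj_k}$ at $x_k$. Therefore $f_w(x_k)=F_k(x_k)$. Since $f_w\ge F_k$ everywhere, all answers are valid for $f_w$.

Now $f_w(p_w)=-a$, so every residual is at least $a(1-\theta)\ge a/2$. To finish, put $\rho=R/\sqrt3$, and pass to the set $\rho Q$ and the function $\frac H{10}\rho^\alpha f_w(x/\rho)$. The residuals become at least $\frac{HR^\alpha a}{20\sqrt3}=\frac{35\epsilon}{20\sqrt3}>\epsilon$. The dimension is at most $1+Nq+m$. □

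Theorems 1 and 2 establish (1.3). Now fix $\alpha<1$ and $\kappa=70$, and let $\sigma\to0$. Then $N$ is of order $\sigma^{-2(1-\alpha)/\alpha}$, while the dimension is $O(\sigma^{-2/\alpha}\ln\frac1\sigma)$. This proves the following statement.

**Corollary 1** *Let $\alpha\in(0,1)$. On some polytopes in the unit ball of $\mathbb R^n$, minimizing convex functions with $H_\alpha\le1$ to accuracy $\frac1{70}$ requires $\Omega\left((n/\ln n)^{1-\alpha}\right)$ oracle calls.*

*Remark 1* Let $\omega$ be any concave modulus of continuity with $\omega(r)/r\to\infty$ as $r\to0$. Take $a=\frac12$ and an arbitrary $N$ in the construction. For $\sigma$ small enough, $\min\{a\sqrt Nr,6a\theta\}\le\omega(r)$ for all $r$. Then $f_w$ has modulus $(1+4/\omega(4))\,\omega$, while $N$ calls leave a residual of at least $\frac14$. Thus no modulus weaker than the Lipschitz one gives a dimension-free bound over all convex subsets of a ball.

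## 4 Universal multiplicative gradient method

In this section, $\mathcal A$ is the algebra of all real $n\times n$ matrices or of the diagonal ones, $n\ge2$. We use the inner product $\langle A,B\rangle=\operatorname{tr}(A^TB)$, and

$$Q=\{X\in\mathcal A:\ X=X^T\succeq0,\ \operatorname{tr}X=1\}.$$

Distances in $Q$ are measured in the trace norm $\|\cdot\|_1$, and subgradients are symmetric elements of $\mathcal A$. In the diagonal case, $Q$ is $\Delta_n$ with the $\ell_1$-norm. The proofs also apply to complex matrices, with conjugate transposes and the real part of the trace.

**Assumption 2** For all $X,Y\in Q$ we have $|f(X)-f(Y)|\le\omega(\|X-Y\|_1)$, where $\omega$ is continuous, concave and nondecreasing, and $\omega(0)=0$.

*Example 1* For $S_1,\dots,S_m\in Q$ and $\alpha\in(0,1)$, let

$$f(X)=-\min_{i\in[m]}\operatorname{tr}\left(S_i^{1-\alpha}X^\alpha\right).$$

Its minimizer is the center of these states for the Petz–Rényi divergence of order $1-\alpha$. The map $X\mapsto X^\alpha$ is operator concave, and in Schatten norms $\|X^\alpha-Y^\alpha\|_{1/\alpha}\le\|X-Y\|_1^\alpha$ [4, Chaps. V, X]. So $f$ is convex, and Hölder's inequality gives $H_\alpha(f)\le1$ for all $n$ and $m$. Its subgradients are in general unbounded.

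Define the transformed modulus

$$\hat\omega(t)=\sum_{j=0}^\infty2^{-j}\,\omega\left(2\min\{4^jt^2,1\}\right).$$

It is nondecreasing and tends to zero as $t\to0$. Each term is a concave function of $t^2$ vanishing at zero, so $\hat\omega(t)/t^2$ is nonincreasing.

Convexity makes $\hat\omega$ a modulus of continuity of $f$ with respect to the Hellinger (Bures) angle. The dyadic summation below is the one used in Marchaud's inequality.

**Lemma 3** *Let $A,B\in\mathcal A$ satisfy $\langle A,A\rangle=\langle B,B\rangle=1$ and $|\langle A,B\rangle|=\cos t$, $t\in[0,\frac\pi2]$. Then*

$$f(BB^T)-f(AA^T)\le\hat\omega(t).$$

*Proof* We may assume $t>0$. Changing the sign of $B$ if necessary, we have $B=B(t)$, where $B(s)=A\cos s+C\sin s$ and $C\in\mathcal A$ is a unit element orthogonal to $A$. Put $Y(s)=B(s)B(s)^T\in Q$. From $B(s\pm s)=B(s)\cos s\pm B(s+\frac\pi2)\sin s$ we get

$$\tfrac12\left[Y(0)+Y(2s)\right]=Y(s)\cos^2s+Y(s+\tfrac\pi2)\sin^2s .$$

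This matrix is within distance $2\sin^2s$ of $Y(s)$. By convexity of $f$, the function $\phi(s)=f(Y(s))-f(Y(0))$ therefore satisfies

$$\phi(s)\le\tfrac12\phi(2s)+\omega\left(2\min\{s^2,1\}\right),\qquad s\ge0 .$$

Apply this at $s=t,2t,4t,\dots$ and use the boundedness of $\phi$. □

The next lemma replaces the usual bound on the norm of the gradient. The choice of $B$ in its proof corresponds to Alberti's variational formula for the fidelity [1]. Let $X^*$ be a minimizer of $f$.

**Lemma 4** *Let $h\in(0,1]$, $\hat\omega(h)\le\frac\epsilon2$ and $p\ge\frac{\pi^2}{4h^2}$. For a positive definite $X\in Q$, put*

$$W_p(X)=(p-1)I+\tfrac2\epsilon\left(\langle\nabla f(X),X\rangle I-\nabla f(X)\right).$$

*If $f(X)>f^*+\epsilon$, then $W_p(X)\succ0$ and $\langle X^*,\ln W_p(X)\rangle>\ln p$.*

*Proof* Let $W=W_p(X)$ and $A=(X^*)^{1/2}$. Take any unit $B\in\mathcal A$ and define $t$ as in Lemma 3. Since $t\le\frac\pi2\sin t$,

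$$f(BB^T)-f^*\le\hat\omega(t)\le\tfrac\epsilon2\max\{1,t^2/h^2\}\le\tfrac\epsilon2\left(1+p-p\langle A,B\rangle^2\right).$$

On the other hand, by the subgradient inequality,

$$f(BB^T)-f^*>\epsilon+\langle\nabla f(X),BB^T-X\rangle=\tfrac\epsilon2\left(1+p-\langle W,BB^T\rangle\right).$$

Comparing these bounds and using homogeneity, we obtain

$$p\,\langle A,B\rangle^2<\langle W,BB^T\rangle,\qquad B\in\mathcal A\setminus\{0\}. \tag{4.1}$$

In particular, $W\succ0$. Put $\mu=\langle X^*,W^{-1}\rangle>0$. For $B=W^{-1}A$, inequality (4.1) becomes $p\mu^2<\mu$. In an eigenbasis of $W$, the diagonal of $X^*$ is a probability vector. So Jensen's inequality gives $\langle X^*,\ln W\rangle\ge-\ln\mu>\ln p$. □

On the simplex, the step below is the Prod update [5]. Its matrix form follows [12].

> **Universal Multiplicative Gradient Method** (4.2)
>
> **Initialization.** Choose $\epsilon>0$.
>
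> **For $s\ge1$ do:** set $p=2^s$ and $X_0=\frac1nI$. For $k=0,\dots,\lceil p\ln n\rceil-1$:
>
> 1. Call the oracle at $X_k$, update the record point, and form $W_k=W_p(X_k)$.
> 2. If $W_k$ is not positive definite, pass to the next $s$. Otherwise, set
> $$Z_k=\exp(\ln X_k+\ln W_k),\qquad X_{k+1}=Z_k/\operatorname{tr}Z_k .$$

**Theorem 3** *Let $h\in(0,1]$ and $\hat\omega(h)\le\frac\epsilon2$. Then method (4.2) finds a point $X$ with $f(X)-f^*\le\epsilon$ within $14\,h^{-2}\ln n$ oracle calls.*

*Proof* Consider the first stage with $p=2^s\ge\frac{\pi^2}{4h^2}$, so that $p<\frac{\pi^2}{2h^2}$. Suppose that all its test points have residual greater than $\epsilon$. By Lemma 4, this stage performs all $K=\lceil p\ln n\rceil$ steps.

The Golden–Thompson inequality $\operatorname{tr}e^{U+V}\le\operatorname{tr}(e^Ue^V)$ for symmetric $U,V$ [4, Chap. IX] gives $\operatorname{tr}Z_k\le\langle X_k,W_k\rangle=p-1$. Hence, again by Lemma 4,

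$$\langle X^*,\ln X_{k+1}-\ln X_k\rangle=\langle X^*,\ln W_k\rangle-\ln\operatorname{tr}Z_k>\ln\tfrac p{p-1}>\tfrac1p .$$

Thus $\langle X^*,\ln X_K\rangle>-\ln n+K/p\ge0$. This is impossible, since $X_K\preceq I$.

The first $s$ stages use at most $2p\ln n+s$ calls. Since $s\le\frac p2\le\frac{p\ln n}{2\ln2}$, this is less than $14\,h^{-2}\ln n$. □

**Corollary 2** *Let $\alpha\in(0,1]$ and $2\le\kappa=H_\alpha/\epsilon<\infty$. Method (4.2) finds an $\epsilon$-solution in $O(\kappa^{\max\{2,1/\alpha\}}\ln n)$ calls if $\alpha\ne\frac12$, and in $O(\kappa^2\ln^2\kappa\,\ln n)$ calls if $\alpha=\frac12$.*

*Proof* Take $\omega(r)=H_\alpha r^\alpha$. For $t\in(0,1]$ and $J=\lfloor\log_2\frac1t\rfloor$,

$$\hat\omega(t)\le2H_\alpha\Big(2t+t^{2\alpha}\sum_{j=0}^J2^{j(2\alpha-1)}\Big).$$

This is $O(H_\alpha t^{\min\{1,2\alpha\}})$ for $\alpha\ne\frac12$, and $O(H_\alpha t\ln\frac2t)$ for $\alpha=\frac12$. It remains to apply Theorem 3. □

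Each step uses one oracle call. Its remaining cost is $O(n)$ operations on the simplex, and two spectral decompositions in the matrix case. By the substitution $x=\sum_i\lambda^{(i)}v_i$, $\lambda\in\Delta_n$, Corollary 2 extends to any polytope with $n$ vertices $v_i$ in the unit ball of any norm.

## 5 Hard problems on the simplex

We now show that the bounds of Corollary 2 cannot be improved for $\alpha\neq\frac12$. It suffices to treat the simplex, since the matrix case follows by considering $f(\operatorname{diag}X)$.

**Theorem 4** *There are absolute constants $c>0$ and $n_0$ with the following property. Let $\alpha\in(0,1]$, $\gamma=\max\{2,1/\alpha\}$, $\kappa=H/\epsilon\ge9$ and $n\ge\max\{n_0,\kappa^{3\gamma}\}$. Then every method needs at least $c\,(\kappa/9)^\gamma\ln n$ calls to find an $\epsilon$-solution for some convex function on $\Delta_n$ with $H_\alpha\le H$.*

The proof uses the first two families below. They are matrix games without sparse near-optimal strategies, in the spirit of [2, 10]. Given a matrix with rows $a_j\in\mathbb R^n$, numbers $\beta,b>0$ and a nonempty set of rows $J$, define

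$$v(J)=\max_{x\in\Delta_n}\min_{j\in J}\langle a_j,x\rangle,\qquad f_J(x)=-\beta\min\Big\{b,\ \min_{j\in J}\langle a_j,x\rangle\Big\}.$$

**Lemma 5** *Suppose that the full game has value at most $v_0$, and that $v(J)\ge v_1$ whenever $1\le|J|\le T$, where $v_0<v_1\le b$. Then for every method there are a set $J$ and an oracle for $f_J$ such that the first $T$ residuals are at least $\beta(v_1-v_0)$.*

*Proof* At $x_k$, select the first row $j_k$ minimizing $\langle a_j,x_k\rangle$ over all rows. Return $-\beta\langle a_{j_k},x_k\rangle$ and $-\beta a_{j_k}$. These answers are valid for $f_J$ with $J=\{j_1,\dots,j_T\}$. We have $f_J(x_k)\ge-\beta v_0$, while $\min f_J\le-\beta v_1$. □

**1. Covering games** Let $\alpha\le\frac12$. Put $m=\lfloor(\kappa/9)^{1/\alpha}\rfloor$, $l=\lfloor\log_4(n/m)\rfloor$ and $T=\lfloor ml/2\rfloor$. The matrix is block diagonal with $m$ blocks, padded with zero columns. Each block has $2l$ rows, and its columns are the indicator vectors of all $l$-element subsets of these rows. This takes at most $m4^l\le n$ columns. Averaging over all rows shows that we can take $v_0=\frac1{2m}$.

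Let $|J|\le T$. At most $m/2$ blocks contain more than $l$ rows of $J$. In each of them, spread the mass $\frac4{3m}$ uniformly over the columns. In each other block, put the mass $\frac2{3m}$ on one column covering all its rows from $J$. The total mass is at most one, and the remainder can be placed anywhere. Hence we can take $v_1=\frac2{3m}$.

Choose $b=1/m$ and $\beta=Hm^{1-\alpha}$. At distance $r$, the function $f_J$ changes by at most $\beta\min\{r,1/m\}\le Hr^\alpha$. Finally, $\beta(v_1-v_0)=\frac H{6m^\alpha}>\epsilon$. Since $m\le n^{1/3}$, Lemma 5 proves Theorem 4 for $\alpha\le\frac12$.

**2. Random matrix games** Let $\alpha\ge\frac12$. Put $m=\lfloor(\kappa/9)^2\rfloor$, $l=\lfloor\frac15\ln n\rfloor$ and $T=ml$. Take a matrix of independent random signs with $N=\lceil128\,m\ln(4n)\rceil$ rows. By Hoeffding's inequality, with probability at least $\frac34$ all column means are at most $v_0=\frac1{8\sqrt m}$. In this event the full game has value at most $v_0$.

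Fix $\lambda\in\Delta_N$ with at most $T$ nonzero entries. Split its support into at most $l$ groups of size at most $m$. For a group $G$ and a column $i$, the sum $Z=\sum_{j\in G}\lambda^{(j)}a_j^{(i)}$ is symmetric and satisfies $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. By the Paley–Zygmund inequality, with probability at least $\frac3{32}>e^{-5/2}$ we have

$$Z\ge\tfrac12\|\lambda_G\|_2\ge\tfrac1{2\sqrt m}\|\lambda_G\|_1 .$$

The groups are independent. So a given column has payoff at least $\frac1{2\sqrt m}$ against $\lambda$ with probability at least $e^{-5l/2}\ge n^{-1/2}$. The probability that no column does so is at most $e^{-\sqrt n}$.

Apply this to all such $\lambda$ whose entries are multiples of $\frac1{8mT}$. Their number is at most $(N(8mT+1))^T=\exp(O(n^{1/3}\ln^2n))$. Hence, for $n\ge n_0$, some matrix has a good column for each of them and also satisfies the bound $v_0$.

Every probability vector with at most $T$ nonzero entries is within $\ell_1$-distance $\frac1{8m}$ of one of these vectors. By the minimax theorem, we can therefore take $v_1=\frac3{8\sqrt m}$. Choose $b=1$ and $\beta=H/2$. Since $\Delta_n$ has diameter two, $H_\alpha(f_J)\le H$. Finally, $\beta(v_1-v_0)=\frac H{8\sqrt m}>\epsilon$. This completes the proof of Theorem 4. □

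**3. Entropy setup and stopping criteria** Let $\alpha<1$, $n^\alpha\ge4$ and $\beta=n^{1-\alpha}$. On $\Delta_{n+1}$, with coordinates numbered from zero, consider

$$f(x)=-x^{(0)}-\beta\min_{i\in[n]}x^{(i)} .$$

Here $H_\alpha(f)\le2$ and $f^*=-1$. Let the oracle return subgradients of the form $-e_0-\beta e_i$, where $e_i$ are the coordinate vectors.

Call a point $u$ *entropic* if $\ln u$ is a linear combination of the all-ones vector and the subgradients received so far. When started at the center, entropic mirror descent generates only such points, whatever its step sizes. With the entropy prox-function, the three methods of [16] and method (2.4) generate only their convex combinations.

After $k<\beta$ calls, an entropic point satisfies

$$\ln u^{(0)}=\zeta+\sum_{i\in[n]}\mu_i,\qquad \ln u^{(i)}=\zeta+\beta\mu_i,\quad i\in[n],$$

for some real numbers $\zeta$ and $\mu_i$, with at most $k$ of the $\mu_i$ nonzero. Thus $\max_i\mu_i\ge0$ and $\sum_i\mu_i\le\beta\max_i\mu_i$, which gives $u^{(0)}\le\frac12$. So all these methods still have residual at least $\frac12-n^{-\alpha}\ge\frac14$. Method (4.2), in contrast, reaches any fixed accuracy in $O(\ln n)$ calls.

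The same function explains why (4.2) has no stopping criterion. Suppose that an arbitrary method stops on it after $k\le\beta/2$ calls, and let $J$ be the set of indices it has seen. The answers are also valid for the function $-x^{(0)}-\beta\min_{i\in J}x^{(i)}$. Its minimum is at most $-\beta/k\le-2$, whereas all observed values are at least $-1$. Hence, for $\epsilon<1$, a stopping rule that is correct for all convex functions needs more than $\frac12n^{1-\alpha}$ calls on this example. If a modulus $\omega$ is known, Theorem 3 supplies the stopping time.
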